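\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\renewcommand{\phi}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\imp}{\Rightarrow}
\newcommand{\dimp}{\Leftrightarrow}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\PNE}{\mathrm{P}^{\mathrm{NEXP}}}

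\title{\bf The Price of Limit Closure in Multi-Agent Only Knowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Lakemeyer compared three semantics for multi-agent only knowing.
They axiomatized the third and showed it to be PSPACE-complete, but determined
the first two, the canonical-model semantics and the $i$-set semantics, only on
a fragment where all three coincide. We study these two semantics on the full
propositional language, with at least two agents and countably infinitely many
primitive propositions. Both are decidable, and both are complete for $\PNE$,
the class to which the strong exponential hierarchy collapses. For the $i$-set
semantics, the upper bound assumes a correction to the published truth
definition, which does not validate one of its intended axioms; the lower bound
holds with or without the correction. For the canonical model we also give a
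complete axiomatization in the original language, and characterize
syntactically the $i$-objective formulas that agent $i$ can only know. The
proofs rest on computing topological closures in the canonical model.
\end{abstract}

\section{Introduction}

In Levesque's logic \cite{Lev}, an agent only knows $\alpha$ when the states she
considers possible are exactly those where $\alpha$ holds. With one agent, a
state is a truth assignment. With several, a state must also record what the
others believe. Lakemeyer \cite{Lak} and Halpern \cite{Hal} both took it to
record the others' \emph{ordinary} beliefs, those that can be expressed without
only knowing. Lakemeyer worked in the canonical model of $\mathrm{K45}_n$, while
Halpern allowed all $\mathrm{K45}_n$ structures.

Halpern and Lakemeyer \cite{HL} showed that the two approaches agree, and are
axiomatized by a version of Levesque's axioms, as long as no agent reasons about
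what another only knows. Beyond that fragment the axioms are incomplete and both
approaches behave unexpectedly. In the canonical model, for example, Alice
cannot only know that Bob does not only know $p$. Halpern and Lakemeyer traced
this to \emph{limit closure}: a limit of states that Alice considers possible is
itself possible. They remarked that natural complete axiomatizations might
exist, and then turned to a third semantics, with richer states, whose validity
problem they showed to be PSPACE-complete. Later work has developed further
semantics \cite{WS,BL,AB,CPB}; that of Belle and Lakemeyer \cite{BL} has the
same propositional validities as the third. For the two original semantics, as
far as we know, even decidability of the full language has not been settled.

We ask what it costs to describe states by ordinary beliefs alone. One might
expect poorer states to give an easier logic. We show that, unless
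$\mathrm{PSPACE}=\PNE$, they give a harder one. With at least two agents and a
countably infinite vocabulary, both logics are complete for $\PNE$, that is,
polynomial time with a nondeterministic exponential-time oracle. For comparison,
Rosati \cite{Ros} placed the single-agent logic at the second level of the
polynomial hierarchy. The reason for the jump is that a statement about what Bob
only knows can change its truth value in a limit. Taking limits therefore acts
as a hidden existential quantifier, and Alice's only knowing lets us test the
result. The same analysis yields a complete axiomatization for the canonical
model, and shows that Lakemeyer's example is an instance of a general law: a
formula about the world and the other agents can be all that Alice knows exactly
when it is equivalent to a formula that is, in a suitable sense, positive.

One qualification is needed. Halpern's truth definition, as stated in \cite{HL},
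does not validate the introspection axiom claimed for it there. We make the
unique correction that restores the introspection axioms and the usual modal
reasoning while leaving a large class of \emph{tame} formulas untouched. For the
uncorrected definition we obtain $\PNE$-hardness, and $\PNE$-completeness on
tame formulas; its decidability on all formulas remains open.

Several of our tools come from elsewhere. The description of canonical models by
spaces of closed sets goes back to Esakia \cite{Esa}; see also \cite{KKV}. The
last step of the upper bound is Hemachandra's census technique \cite{Hem}. The
lower bound is related to the work of Ghilardi, Lutz, Wolter and Zakharyaschev
\cite{GLWZ}, where an implicit quantifier makes conservativity of modal formulas
coNEXP-hard. It reaches $\PNE$ by pairing a solvable instance with an unsolvable
one, as in \cite{ELP}.

Section~\ref{review} reviews the two semantics and puts a topology on states.
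Section~\ref{closure} computes closures and determines what can be only known.
Section~\ref{proofs} gives the axiomatization, and Section~\ref{complexity} the
complexity bounds. We close in Section~\ref{conclusion} with open problems.

\section{The Canonical-Model and $i$-Set Approaches}\label{review}

Fix $n\ge2$ agents and a countably infinite set $\Phi$ of primitive
propositions. Formulas are built from $\Phi$, $\true$ and $\false$ by Boolean
connectives and operators $L_i$ and $N_i$, $1\le i\le n$. We write
\[
P_i\alpha=\neg L_i\neg\alpha,\qquad C_i\alpha=N_i\neg\alpha,\qquad
O_i\alpha=L_i\alpha\land C_i\alpha .
\]
Informally, $P_i\alpha$ says that $i$ considers some $\alpha$-state possible,
and $C_i\alpha$ that she considers every $\alpha$-state possible. Formulas
$L_i\psi$ and $N_i\psi$ are \emph{$i$-modal}, and their Boolean combinations are
\emph{$i$-subjective}. Boolean combinations of primitive propositions and
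$j$-modal formulas with $j\neq i$ are \emph{$i$-objective}. A formula is
\emph{basic} if no $N_j$ occurs in it. By \emph{depth} we always mean
alternation depth: the largest number of maximal runs of operators of a single
agent along a branch of the parse tree. Thus $L_1N_1L_2p$ has depth~2.

The system $\AX_0$ consists of the propositional tautologies, the distribution
axioms for $L_i$ and $N_i$, modus ponens, necessitation for $L_i$ and $N_i$, and
\begin{description}
\item[A4.] $\sigma\imp L_i\sigma\land N_i\sigma$, for $i$-subjective $\sigma$.
\end{description}

A \emph{situation} $s=(M,w)$ is a world in a Kripke structure whose relations
$\K_i$ are transitive and Euclidean. The operator $L_i$ is the usual box for
$\K_i$. An \emph{$i$-set} is a maximal $\mathrm{K45}_n$-consistent set of basic
$i$-objective formulas, and $X_i$ is the set of all $i$-sets. We write
$\obj_i(s)$ for the $i$-set true at $s$, and $\Obj_i(s)$ for the set of $i$-sets
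true at the worlds $i$-accessible from $s$.

The \emph{canonical semantics} $\models^c$ admits as situations only the worlds
$w\in W^c$ of the canonical model of $\mathrm{K45}_n$, that is, the maximal
consistent sets of basic formulas. It puts
\[
w\models^c N_i\phi\quad\text{iff}\quad w'\models^c\phi\text{ for all }
w'\notin\K_i(w)\text{ with }\K_i(w')=\K_i(w).
\]
$\AX_0$ is sound for it \cite[Theorem 3.10]{HL}.\footnote{Numbered results of
\cite{HL} are cited from the arXiv version.} The $i$-set approach admits all
situations, and is defined in \cite{HL} by
\begin{equation}\label{printed}
\begin{array}{l}
s\models' N_i\phi\quad\text{iff}\quad s'\models'\phi\text{ for all $s'$ with}\\
\qquad\qquad\Obj_i(s')=\Obj_i(s)\text{ and }\obj_i(s')\notin\Obj_i(s).
\end{array}
\end{equation}

To work with this clause we need to assemble situations from parts, much as in
\cite[Proposition 4.2]{HL}. Write $s\sim_i s'$ if each world $i$-accessible from
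either situation is bisimilar to a world $i$-accessible from the other.

\begin{lemma}\label{glue}
(a) Given a truth assignment and situations $s_1,\dots,s_n$, there is a
situation $s$ with that assignment such that $s\sim_j s_j$ for all $j$.

(b) Given an agent $j$ and a set $S$ of situations, there is a situation whose
$j$-accessible worlds are $u_t$, $t\in S$, where $u_t$ has the truth assignment
of $t$ and $u_t\sim_k t$ for all $k\ne j$.
\end{lemma}
\begin{proof}
Take the disjoint union of the given structures and add a root. For (a), let the
$j$-successors of the root be those of $s_j$. For (b), also add the worlds
$u_t$. Let $\{u_t:t\in S\}$ be the set of $j$-successors of the root and of each
$u_t$, and give $u_t$ the $k$-successors of $t$ for $k\neq j$. In both cases
$u'\in\K_k(u)$ implies $\K_k(u')=\K_k(u)$ for all $k$, so the relations are
transitive and Euclidean.
\end{proof}

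Clause (\ref{printed}) holds fixed only the basic beliefs of agent $i$, and this
is too little for {\bf A4}. The proof of \cite[Proposition 4.8]{HL} gives
situations $t,t'$ that agree on basic formulas, with $O_2p$ true at $t$ and
false at $t'$. Let agent 1's sole possibility be $u_t$ in $s$ and $u_{t'}$ in
$s'$, and give $s'$ a truth assignment different from that of $t$. Then $s'$
witnesses $s\models' L_1O_2p\land\neg N_1L_1O_2p$, contrary to the soundness
asserted in \cite[Theorem 4.3]{HL}. The remedy is to hold all of $i$'s beliefs
fixed.

\begin{definition}
The \emph{(corrected) $i$-set semantics} $\models^s$ is obtained by replacing
the condition $\Obj_i(s')=\Obj_i(s)$ in (\ref{printed}) by $s'\sim_i s$. A
formula is \emph{tame} if, in each of its subformulas $N_i\psi$, every outermost
modal subformula of $\psi$ that has the form $L_i\chi$ is basic.
\end{definition}

\begin{proposition}\label{tame}
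$\AX_0$ is sound for $\models^s$. On tame formulas, $\models^s$ and $\models'$
agree at every situation.
\end{proposition}
\begin{proof}
By a simultaneous induction, truth under $\models^s$ is invariant under
bisimulation and the truth of $i$-modal formulas is invariant under $\sim_i$.
Both $L_i$ and $N_i$ range over situations $\sim_i$-related to the current one.
This gives {\bf A4}; the rest of soundness is routine.

Agreement is proved by induction, and only the case of $N_i\psi$ needs an
argument. Every $s'$ inspected by $\models^s$ is inspected by $\models'$.
Conversely, let $s'$ be inspected by $\models'$ at $s$. Lemma~\ref{glue}(a)
gives $s''$ with the assignment of $s'$, with $s''\sim_i s$, and with
$s''\sim_j s'$ for $j\ne i$. Then $s''$ is inspected by $\models^s$. It agrees
with $s'$ on $i$-objective formulas under $\models^s$. Since
$\Obj_i(s'')=\Obj_i(s')$, it also agrees with $s'$ on basic formulas $L_i\chi$
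and, under $\models'$, on all formulas $N_i\chi$. By tameness and the induction
hypothesis, $s'$ and $s''$ agree on $\psi$.
\end{proof}

Repeated use of Lemma~\ref{normal} below makes every formula $\AX_0$-equivalent
to a tame one. So $\models^s$ is the only semantics that makes $\AX_0$ sound and
agrees with $\models'$ on tame formulas. From now on, a statement that names no
semantics applies to both $\models^c$ and $\models^s$.

Give $W^c$ and $X_j$ their Stone topologies, in which the clopen sets are those
defined by basic formulas. These spaces are compact and metrizable, and the
limit closed sets of \cite{HL} are the closed sets. We write $\ov A$ for the
closure of $A$. Let $\Hy_j$ be the space of closed subsets of $X_j$, including
$\emptyset$, with the Vietoris topology. A basic neighborhood of $K\in\Hy_j$ is
given by a finite clopen partition of $X_j$, and consists of the closed sets
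that meet the same cells as $K$.

\begin{lemma}\label{coord}
There are homeomorphisms
\[
W^c\cong 2^\Phi\times\prod_j\Hy_j,\qquad X_i\cong2^\Phi\times\prod_{j\ne i}\Hy_j,
\]
under which the basic theory of any situation $s$, and likewise $\obj_i(s)$, has
as coordinates the truth assignment of $s$ and the sets $\ov{\Obj_j(s)}$. For
$w\in W^c$, the set $\Obj_j(w)$ is closed.
\end{lemma}
\begin{proof}
Every basic formula is $\mathrm{K45}_n$-equivalent to a Boolean combination of
primitive propositions and formulas $L_j\alpha$ with $\alpha$ basic and
$j$-objective; for an $i$-objective formula, only $j\neq i$ is needed. Such an
$L_j\alpha$ holds at $s$ iff $\ov{\Obj_j(s)}$ lies in the clopen set defined by
$\alpha$. These conditions separate the points of $\Hy_j$ and, with their
negations, generate its topology. So the two maps are well-defined embeddings.
They are onto by Lemma~\ref{glue}. The last assertion is \cite[Lemma 3.7]{HL}.
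\end{proof}

For $j$-objective $\alpha$ and $j$-subjective $v$, put
\[
[\alpha]=\{\obj_j(s):s\models\alpha\}\subseteq X_j,\qquad
H(v)=\{\ov{\Obj_j(s)}:s\models v\}\subseteq\Hy_j .
\]
The agent $j$ will be clear from the context. These sets depend on the
semantics. Always $[\alpha\lor\beta]=[\alpha]\cup[\beta]$, but under $\models^s$
the sets $[\alpha]$ and $[\neg\alpha]$ may overlap.

\begin{lemma}\label{basic}
Let $\alpha$ be $j$-objective.
\begin{enumerate}
\item[(a)] $s\models C_j\alpha$ iff $[\alpha]\subseteq\Obj_j(s)$.
\item[(b)] Under $\models^c$, the truth of $\alpha$ at $w$ depends only on
$\obj_j(w)$, and the truth of a $j$-subjective formula only on $\Obj_j(w)$.
Moreover, $w\models^c L_j\alpha$ iff $\Obj_j(w)\subseteq[\alpha]$.
\item[(c)] A subset of $X_j$ obtained from sets $[\alpha]$ by finitely many
Boolean operations and closures has no isolated points. In particular, it is
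empty or infinite.
\end{enumerate}
\end{lemma}
\begin{proof}
In the canonical model, $\K_j(w)=\K_j(w')$ iff $w$ and $w'$ have the same basic
beliefs for $j$ \cite[Lemma 3.3]{HL}, that is, the same $j$th coordinate. So
$j$-modal formulas depend only on that coordinate. The worlds sharing it with
$w$ form a copy of $X_j$, in which $\K_j(w)$ is the copy of $\Obj_j(w)$. This
gives (b), and (a) for $\models^c$. For $\models^s$, (a) follows from
Lemma~\ref{glue}(a), which turns any situation satisfying $\alpha$ into one that
satisfies $\alpha$, has the same $j$-set, and is $\sim_j$-related to $s$.

For (c), take a primitive proposition not occurring in the formulas involved.
Flipping it in the first coordinate is a homeomorphism of $X_j$ that preserves
each of the sets $[\alpha]$, and hence the given set. There are infinitely many
such propositions, and the flips of a point converge to that point.
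\end{proof}

\section{What Can Be Only Known?}\label{closure}

Under $\models^c$, the formula $O_i\alpha$ says that $\Obj_i(w)=[\alpha]$, if
$\alpha$ is $i$-objective. It is therefore satisfiable iff $[\alpha]$ is closed.
To make use of this we must compute closures. We begin with a version of the
normal form of \cite[Lemma 3.12]{HL} that keeps track of sizes.

\begin{definition}
A \emph{$j$-block} is a formula
\begin{equation}\label{block}
v\;=\;L_j\alpha\land\bigwedge_k P_j\gamma_k\land C_j\beta\land\bigwedge_l\neg C_j\delta_l ,
\end{equation}
whose \emph{components} $\alpha,\gamma_k,\beta,\delta_l$ are $j$-objective, and
in which $\alpha$ is a conjunct of each $\gamma_k$.
\end{definition}

We always name the components of $v$ in this way, and use primes for those of a
block $v'$.

\begin{lemma}\label{normal}
Let $\phi$ have length $m$. Let $u$ be a conjunction containing, for each
$j$-modal subformula of $\phi$ of depth at most $d+1$, either it or its
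negation. Then $u$ is $\AX_0$-equivalent to a $j$-block that is computable in
polynomial time. Its components have length $O(m^2)$, and are Boolean
combinations of primitive propositions of $\phi$ and $k$-modal subformulas of
$\phi$, $k\ne j$, of depth at most $d$.
\end{lemma}
\begin{proof}
Let $\Box\psi$ be one of the subformulas, where $\Box$ is $L_j$ or $N_j$. Obtain
$\psi^u$ by replacing those outermost modal subformulas of $\psi$ that are
$j$-modal by their truth values according to $u$. If $u_0$ is the conjunction of
the literals of $u$ used in this replacement, then {\bf A4} gives
$\vdash u_0\imp(\Box\psi\dimp\Box\psi^u)$. Let $u'$ result from $u$ by replacing
each literal $\pm\Box\psi$ by $\pm\Box\psi^u$. Then $\vdash u\imp u'$.
Conversely, $u'$ provably implies each literal of $u$, by induction on the
length of the literal. Finally, merge the positive $L_j$-literals of $u'$ into
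$L_j\alpha$ and the positive $N_j$-literals into $C_j\beta$, and conjoin
$\alpha$ inside each $P_j$.
\end{proof}

Consequently, a formula of depth $d+1$ is $\AX_0$-equivalent to a disjunction of
formulas $\sigma\land v_1\land\dots\land v_n$, where $\sigma$ is a consistent
conjunction of propositional literals and $v_j$ is a $j$-block with components
of depth at most $d$. For an $i$-objective formula, $v_i$ is omitted. By
Lemmas~\ref{glue} and~\ref{coord}, such a disjunct is satisfiable iff all its
blocks are, and
\begin{equation}\label{product}
\Big[\sigma\land\bigwedge_{j\ne i}v_j\Big]=\{\text{assignments satisfying }\sigma\}\times\prod_{j\ne i}H(v_j).
\end{equation}

For $A,B\subseteq X_j$ and a finite family $\G$ of subsets of $X_j$, define the
\emph{box}
\[
\langle A,\G,B\rangle=\{K\in\Hy_j:\ B\subseteq K=\ov{K\cap A}\ \text{ and }\
K\cap G\ne\emptyset\text{ for all }G\in\G\}.
\]
If $A$ is closed, the condition $K=\ov{K\cap A}$ just says $K\subseteq A$. If
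$A$ and the members of $\G$ are closed, the box is closed in $\Hy_j$. Write
$\ov\G=\{\ov G:G\in\G\}$.

\begin{lemma}\label{approx}
Let $Z=\langle\ov A,\ov\G,B\rangle$.
\begin{enumerate}
\item[(a)] If every $G\in\G$ is contained in $A$, then each member of $Z$ is a
limit of sets $\ov B\cup E$, where $E\subseteq A$ is finite and meets every
$G\in\G$.
\item[(b)] If every $G\in\G$ is contained in $\ov A$, then $Z$ is the closure of
$\langle A,\G,B\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $K\in Z$ and a finite clopen partition, and let $U$ be the union of the
cells that meet $K$. Each of these cells meets $A$, the open set $U$ meets each
$G\in\G$, and $\ov B\subseteq K\subseteq U$. For (a), choose a finite
$E\subseteq A\cap U$ meeting each of these cells and each $G$. Then $\ov B\cup E$
meets the same cells as $K$. For (b), the set $\ov A\cap U=\ov{A\cap U}$ contains
$K$, meets the same cells, and lies in $\langle A,\G,B\rangle$. The reverse
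inclusion holds because $Z$ is closed and contains $\langle A,\G,B\rangle$.
\end{proof}

We can now analyze a block. Let $[\beta]^*$ denote $\ov{[\beta]}$ under
$\models^c$, and $[\beta]$ under $\models^s$.

\begin{lemma}\label{blocks}
The block $v$ of (\ref{block}) is satisfiable iff
\[
[\gamma_k]\ne\emptyset\text{ for all }k,\qquad[\beta]^*\subseteq[\alpha],\qquad
[\delta_l]\not\subseteq[\beta]^*\text{ for all }l .
\]
If it is satisfiable, then
\begin{enumerate}
\item[(a)] $\ov{[\beta]}\cup E\in H(v)$ for each finite $E\subseteq[\alpha]$
that meets every $[\gamma_k]$;
\item[(b)] $H(v)\subseteq\langle[\alpha],\{[\gamma_k]\}_k,[\beta]\rangle$, with
equality under $\models^s$;
\item[(c)] $\ov{H(v)}=\langle\ov{[\alpha]},\{\ov{[\gamma_k]}\}_k,[\beta]\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that the sets $\Obj_j(s)$ with $s\models v$ are exactly the sets $S$,
required to be closed in the case of $\models^c$, such that
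\begin{equation}\label{S}
[\beta]\subseteq S\subseteq[\alpha],\qquad S\cap[\gamma_k]\ne\emptyset\text{ for all }k,\qquad
[\delta_l]\not\subseteq S\text{ for all }l.
\end{equation}
For $\models^c$ this follows from Lemmas~\ref{coord} and~\ref{basic}. For
$\models^s$, necessity follows from Lemma~\ref{basic}(a). For sufficiency,
choose for each $x\in S$ a situation with $j$-set $x$ that satisfies $\alpha$.
Choose also for each $k$ a situation with $j$-set in $S$ that satisfies
$\gamma_k$, and hence $\alpha$. Apply Lemma~\ref{glue}(b) to these situations.

Any such $S$ contains $[\beta]^*$, so the three conditions are necessary. If
they hold, each $[\delta_l]\setminus[\beta]^*$ is infinite by
Lemma~\ref{basic}(c). Hence $S=[\beta]^*\cup E$ satisfies (\ref{S}) for every
$E$ as in (a). This proves sufficiency and (a).

The inclusion in (b) follows from (\ref{S}). For equality under $\models^s$,
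take $K$ in the box and a finite $E\subseteq K\cap[\alpha]$ meeting every
$[\gamma_k]$. For each $l$ with $[\delta_l]\subseteq K$, choose a point of
$[\delta_l]\setminus([\beta]\cup E)$. It is not isolated in $K$, since it is not
isolated in $[\delta_l]$. Removing these finitely many points from
$K\cap[\alpha]$ leaves a dense subset of $K$ that satisfies (\ref{S}). Finally,
(c) follows from (a), (b) and Lemma~\ref{approx}(a).
\end{proof}

Notice that the $\delta_l$ have disappeared in (c). This suggests the following
definition.

\begin{definition}
The \emph{positive} formulas form the least class that contains the
propositional formulas and all $N_j\psi$ with $\psi$ $j$-objective, is closed
under $\land$ and $\lor$, and contains $L_j\psi$ and $P_j\psi$ whenever $\psi$
is positive and $j$-objective.
\end{definition}

For $i$-objective $\phi$, define $\phi^+$ by recursion on depth. If $\phi$ is
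propositional, $\phi^+=\phi$. Otherwise put $\phi$ in normal form, delete the
disjuncts that are unsatisfiable under $\models^c$, and replace each remaining
block $v$ by
\[
v^+=L_j\alpha^+\land\bigwedge_kP_j\gamma_k^+\land C_j\beta .
\]
Then $\phi^+$ is positive and $i$-objective, and its depth is at most that of
$\phi$.

\begin{theorem}\label{honest}
Under $\models^c$, every $i$-objective $\phi$ satisfies
$[\phi^+]=\ov{[\phi]}$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $O_i\phi$ is satisfiable;
\item[(b)] $[\phi]$ is closed;
\item[(c)] $\phi$ is equivalent to a positive $i$-objective formula.
\end{enumerate}
\end{theorem}
\begin{proof}
Closure commutes with finite unions and products. So $[\phi^+]=\ov{[\phi]}$
follows by induction from (\ref{product}) and Lemma~\ref{blocks}(c). We have
already seen that (a) and (b) are equivalent. If (b) holds, $\phi$ is equivalent
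to $\phi^+$. Conversely, positive formulas define closed sets, by induction: the
conditions $K\subseteq A$ and $K\cap A\ne\emptyset$ are closed when $A$ is, and
$B\subseteq K$ is closed for every $B$.
\end{proof}

For example, $O_jp$ says that the $j$th coordinate is $[p]$, which is a
non-isolated point of $\Hy_j$. So $[\neg O_jp]$ is not closed, and we recover
Lakemeyer's result \cite{Lak} that $O_i\neg O_jp$ is unsatisfiable for $i\ne j$.

\subsection{Discussion}

Although closures of definable sets are easy to describe, the sets themselves
can be very complicated. In particular, the decidability proved below does not
come from their being Borel. The following argument is in the spirit of
Hurewicz's theorem that the compact sets of rationals form a non-Borel family;
see \cite{Kec}.

\begin{proposition}
For every projective set $A\subseteq2^\omega$ there are a formula $\phi$ and a
continuous $g:2^\omega\to W^c$ such that $A=\{z:g(z)\models^c\phi\}$.
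\end{proposition}
\begin{proof}
Call a subset of a finite power $Z$ of $2^\omega$ \emph{represented} if it is
$g^{-1}(H(v))$ for some $j\in\{1,2\}$, some $j$-subjective $v$ and some
continuous $g:Z\to\Hy_j$. Complements of represented sets are represented. So
are projections. Indeed, if $g$ and $v$ represent $A\subseteq Z\times2^\omega$,
add constant coordinates to obtain a map $g'$ into $X_i$, where $i=3-j$. Then
the continuous map $z\mapsto g'(\{z\}\times2^\omega)$ and the formula $P_iv$
represent the projection of $A$.

Let $F\subseteq Z$ be closed, say the intersection of decreasing clopen sets
$V_r$. Choose nonempty clopen $U_r\subseteq[p]\subseteq X_2$ with diameters
tending to $0$. Send $z$ to $[p]$ if $z\in F$, and otherwise to
$[p]\setminus U_r$ for the least $r$ with $z\notin V_r$. This map is continuous
because $[p]$ has no isolated points. Doing the same for a closed $F'$ inside
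$[\neg p]$ and taking unions, we represent $F\setminus F'$ by
$C_2p\land\neg C_2\neg p$. A countable union $\bigcup_rF_r$ of closed sets is the
projection of $\bigcup_rF_r\times\{0^r1^\omega\}$, a difference of two closed
sets. All projective sets arise from such unions by complements and projections.
\end{proof}

\section{A Proof Theory}\label{proofs}

In this section the semantics is $\models^c$. For $i$-objective $\alpha$, let
$\Sat_i(\alpha)$ abbreviate $C_i\alpha\imp P_i\alpha$. By Lemma~\ref{basic},
this formula is true everywhere if $\alpha$ is satisfiable, and false everywhere
otherwise. It is an instance of the familiar fact that a box and its complement
together give a universal modality \cite{Hum}. So we need not add a
satisfiability operator to the language.

Let $\AX^c$ extend $\AX_0$ by the following axioms and rule. Here $i\neq j$, the
formula $\chi$ is both $i$-objective and $j$-objective, $v$ is the $j$-block
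(\ref{block}), and $\alpha'$ and the $\gamma'_k$ are $j$-objective.
\begin{description}
\item[C1.] $\Sat_i(\sigma)$, if $\sigma$ is a conjunction of propositional
literals with no complementary pair.
\item[C2.] $\Sat_i(\chi)\land\neg\Sat_j(\beta\land\neg\alpha)\land
\bigwedge_k\Sat_j(\gamma_k)\land\bigwedge_l\Sat_j(\delta_l\land\neg\beta)\imp
\Sat_i(\chi\land v)$,\\ if $\beta$ is positive.
\item[Lim.] From $C_j\alpha\imp C_j\alpha'$ and $C_j\gamma_k\imp C_j\gamma'_k$
for all $k$, infer
\[
\Sat_i(v)\land C_i(\chi\land v)\imp
C_i\Big(\chi\land L_j\alpha'\land\bigwedge_kP_j\gamma'_k\land C_j\beta\Big).
\]
\end{description}
Axioms {\bf C1} and {\bf C2} are modeled on {\bf V2}--{\bf V4} of \cite{HL}. What
is new is the restriction to positive $\beta$ and the rule {\bf Lim}, which
expresses limit closure. All the side conditions are syntactic.

\begin{theorem}\label{complete}
$\AX^c$ is sound and complete for the full language with respect to $\models^c$.
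\end{theorem}
\begin{proof}
{\bf C1} is clearly sound. In {\bf C2} the set $[\beta]$ is closed, so the
antecedent gives the conditions of Lemma~\ref{blocks}, and $\chi$ does not
constrain the $j$th coordinate. For {\bf Lim}, evaluate the first premise at a
world whose $j$th coordinate is $\ov{[\alpha]}$. This gives
$[\alpha']\subseteq\ov{[\alpha]}$, and similarly
$[\gamma'_k]\subseteq\ov{[\gamma_k]}$. If $v$ is satisfiable, then by
Lemma~\ref{blocks}(c) the argument of the last $C_i$ defines a subset of
$\ov{[\chi\land v]}$. The conclusion follows since $\Obj_i(w)$ is closed.

For completeness, note that $\AX_0$ proves $\Sat_i$ to be monotone and $C_i$ to
turn disjunctions into conjunctions, and that $\vdash\neg\psi$ implies
$\vdash\neg\Sat_i(\psi)$. We show by induction on $d$ that, for all $\phi$ of
depth at most $d$ and all $i$,
\begin{enumerate}
\item[(1)] if $\phi$ is unsatisfiable, then $\vdash\neg\phi$;
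\item[(2)] if $\phi$ is $i$-objective and satisfiable, then $\vdash\Sat_i(\phi)$;
\item[(3)] if $\phi$ is $i$-objective, then $\vdash C_i\phi\imp C_i\phi^+$.
\end{enumerate}
For $d=0$, use propositional logic and {\bf C1}. Assume the claims for $d$, and
let $v$ be a $j$-block with components of depth at most $d$. By (1),
$\vdash\beta\imp\beta^+$, and with (3) this gives
$\vdash C_j\beta\dimp C_j\beta^+$. So $v$ is provably equivalent to the block
$v^\circ$ that has $\beta^+$ in place of $\beta$.

Suppose that $v$ is unsatisfiable. By Lemma~\ref{blocks} and
Theorem~\ref{honest} there are three cases. If some $\gamma_k$ is unsatisfiable,
(1) gives $\vdash\neg P_j\gamma_k$. If $\beta^+\land\neg\alpha$ is satisfiable,
(2) gives $\vdash C_j(\beta^+\land\neg\alpha)\imp P_j(\beta^+\land\neg\alpha)$,
whence $\vdash C_j\beta^+\imp\neg L_j\alpha$. If some $\delta_l\imp\beta^+$ is
valid, (1) gives $\vdash C_j\beta^+\imp C_j\delta_l$. In each case
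$\vdash\neg v$. By the normal form, (1) holds for $d+1$.

Suppose that $v$ is satisfiable. By (1) and (2), every conjunct but the first in
the antecedent of {\bf C2} for $v^\circ$ is provable. Hence
$\vdash\Sat_i(\chi)\imp\Sat_i(\chi\land v)$. Starting from {\bf C1} and adding
the blocks of a satisfiable disjunct one at a time, we obtain (2) for $d+1$.

Finally, take a satisfiable disjunct of the normal form of an $i$-objective
$\phi$ of depth $d+1$. For each of its blocks $v$ we have just shown
$\vdash\Sat_i(v)$. By (3) for $d$, the premises of {\bf Lim} are provable with
$\alpha'=\alpha^+$ and $\gamma'_k=\gamma_k^+$. So under $C_i$ we may replace the
blocks $v$ by $v^+$, one at a time. Doing so for every satisfiable disjunct
gives (3) for $d+1$.
\end{proof}

\section{How Hard Is Only Knowing?}\label{complexity}

We now prove the main result. Completeness is with respect to polynomial-time
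many-one reductions.

\begin{theorem}\label{main}
For $n\geq2$ and countably infinite $\Phi$, satisfiability and validity are
$\PNE$-complete under both $\models^c$ and $\models^s$. Hardness holds already
for tame formulas that mention two agents and have depth 3 in the case of
$\models^c$, or depth 2 in the case of $\models^s$. Under $\models^c$,
satisfiability of formulas of depth at most 2 is $\NEXP$-complete.
\end{theorem}

By Proposition~\ref{tame}, it follows that the uncorrected semantics $\models'$
is $\PNE$-hard, and is $\PNE$-complete on tame formulas. Since $\PNE$ is closed
under complement, it suffices to treat satisfiability.

\subsection{The Upper Bound}

Lemma~\ref{blocks} reduces satisfiability to inclusions between definable sets
and their closures. The danger is that deciding such inclusions might require
ever more deeply nested closures at lower depths. We show that two closures are
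always enough. For $i$-objective $\eta,\eta'$ and for $j$-blocks $v,v'$, put
\[
Q(\eta,\eta')=\ov{[\eta]\cap\ov{[\eta']}},\qquad
Q_H(v,v')=\ov{H(v)\cap\ov{H(v')}} .
\]
Then $Q(\eta,\eta)=Q(\true,\eta)=\ov{[\eta]}$, and $Q$ turns disjunctions in
either argument into unions. For $a=\sigma\land\bigwedge_{j\neq i}v_j$ and
$b=\sigma'\land\bigwedge_{j\neq i}v'_j$, equation (\ref{product}) gives
\begin{equation}\label{Qproduct}
Q(a,b)=\{\text{assignments satisfying }\sigma\land\sigma'\}\times\prod_{j\ne i}Q_H(v_j,v'_j).
\end{equation}
Call the pair $(v,v')$ \emph{compatible} if both blocks are satisfiable and, in
the case of $\models^c$, so is $v\land C_j\beta'$. The latter is the block $v$
with $\beta\lor\beta'$ in place of $\beta$.

\begin{lemma}\label{Q}
If $(v,v')$ is not compatible, then $Q_H(v,v')=\emptyset$. Otherwise
\[
Q_H(v,v')=\big\langle\, Q(\alpha,\alpha'),\ \{Q(\gamma_k,\alpha')\}_k\cup
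\{Q(\epsilon,\gamma'_k)\}_k,\ [\beta\lor\beta']\,\big\rangle ,
\]
where $\epsilon$ is $\alpha$ under $\models^c$, and $\true$ under $\models^s$.
\end{lemma}
\begin{proof}
We may assume that both blocks are satisfiable. Let $Y=H(v)\cap\ov{H(v')}$,
$A=[\alpha]\cap\ov{[\alpha']}$ and $B=[\beta\lor\beta']$, and let $Z$ be the
displayed box.

Under $\models^s$, Lemma~\ref{blocks} gives $Y=\langle A,\G,B\rangle$, where
$\G$ consists of the sets $[\gamma_k]\cap\ov{[\alpha']}$ and
$\ov A\cap\ov{[\gamma'_k]}$. Lemma~\ref{approx}(b) gives
$\ov Y=\langle\ov A,\ov\G,B\rangle$. This is $Z$, since a subset of $\ov A$
meets $\ov A\cap\ov{[\gamma'_k]}$ iff it meets $\ov{[\gamma'_k]}$.

Under $\models^c$, let $\G$ consist of the sets $[\gamma_k]\cap\ov{[\alpha']}$
and $[\alpha]\cap\ov{[\gamma'_k]}$, all of which are subsets of $A$. By
(\ref{S}) and Lemma~\ref{blocks}(c), $Y$ consists of the closed $K$ with
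$B\subseteq K\subseteq A$ that meet each member of $\G$ and contain no
$[\delta_l]$. Any member of $Y$ witnesses compatibility. Also
$\ov Y\subseteq\langle\ov A,\ov\G,B\rangle=Z$. Now suppose that the pair is
compatible and $Z\ne\emptyset$. Compatibility gives $\ov B\subseteq[\alpha]$ and
makes each $[\delta_l]\setminus\ov B$ infinite. Since $Z\neq\emptyset$, also
$\ov B\subseteq\ov A\subseteq\ov{[\alpha']}$. So $Y$ contains all the sets
$\ov B\cup E$ of Lemma~\ref{approx}(a), and $Z\subseteq\ov Y$.
\end{proof}

The next lemma shows that a failure of inclusion is witnessed by a set of the
form $\ov{[\beta]}\cup E$ with $E$ finite.

\begin{lemma}\label{avoid}
Let $v$ be a satisfiable $j$-block, and let $\Y$ be a finite family of boxes
$Y=\langle A_Y,\G_Y,B_Y\rangle$, each $B_Y$ being of the form $[\eta]$. Then
$H(v)\not\subseteq\bigcup\Y$ iff one can partition $\Y$ into $\Y_1,\Y_2,\Y_3$
and choose $G_Y\in\G_Y$ for each $Y\in\Y_2$ so that, with
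$R=\bigcup_{Y\in\Y_2}G_Y$,
\begin{enumerate}
\item[(1)] $B_Y\not\subseteq\ov{[\beta]}$ for all $Y\in\Y_1$;
\item[(2)] $\ov{[\beta]}\cap R=\emptyset$;
\item[(3)] $[\gamma_k]\not\subseteq R$ for all $k$;
\item[(4)] $[\alpha]\not\subseteq R\cup A_Y\cup\ov{A_Y\cap\ov{[\beta]}}$ for all $Y\in\Y_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K\in H(v)\setminus\bigcup\Y$. Put $Y$ in $\Y_1$ if $B_Y\not\subseteq K$.
Failing that, put it in $\Y_2$ if $K$ misses some $G_Y\in\G_Y$, and otherwise in
$\Y_3$. By Lemma~\ref{blocks}(b), $K$ contains $\ov{[\beta]}$ and meets each
$[\gamma_k]$. Since $K\cap R=\emptyset$, we get (1)--(3). For $Y\in\Y_3$, the
set $K\setminus\ov{K\cap A_Y}$ is nonempty and open in $K$. So it contains a
point of $[\alpha]$, and this point witnesses (4).

Conversely, let $E$ consist of one witness for each instance of (3) and (4), and
let $K=\ov{[\beta]}\cup E$. Then $K\in H(v)$ by Lemma~\ref{blocks}(a). For
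$Y\in\Y_1$, the set $B_Y\setminus\ov{[\beta]}$ is infinite, so
$B_Y\not\subseteq K$. For $Y\in\Y_2$, the set $K$ misses $G_Y$. For $Y\in\Y_3$,
the chosen witness lies in $K$ but not in
\[
\ov{K\cap A_Y}=\ov{A_Y\cap\ov{[\beta]}}\cup(E\cap A_Y).
\]
So $K$ belongs to no member of $\Y$.
\end{proof}

Now fix an input $\phi$ of length $m$ and depth $D\ge1$. ``Exponential'' means
$2^{m^{O(1)}}$. An \emph{$(i,d)$-atom} is a primitive proposition of $\phi$, or
a $j$-modal subformula of $\phi$ with $j\ne i$ and depth at most $d$. An
\emph{$(i,d)$-formula} is a Boolean combination of such atoms, and an
\emph{$(i,d)$-type} is a conjunction containing each atom or its negation. There
are at most $2^m$ types. By Lemma~\ref{normal}, an $(i,d+1)$-type can be written
as $\sigma\land\bigwedge_{j\neq i}v_j$, where the components of $v_j$ are
$(j,d)$-formulas. Call a formula \emph{short} if its length is at most $cm^2$,
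where the constant $c$ is large enough to cover these components and
disjunctions of two of them.

\begin{definition}
For $0\le d<D$, the \emph{statements of level $d$} are the following, for each
agent $i$.
\begin{enumerate}
\item[(I)] $Q(a_1,b_1)\cap\dots\cap Q(a_r,b_r)\ne\emptyset$, where the $a_q$ and
$b_q$ are $(i,d)$-types and $1\le r\le D-d+1$.
\item[(II)] $[\theta]\not\subseteq Q(\eta,\eta')$ and, in the case of
$\models^s$, also $[\theta]\not\subseteq[\eta]$, where $\theta,\eta,\eta'$ are
short $(i,d)$-formulas.
\end{enumerate}
The \emph{table} $T_d$ is the set of true statements of level $d$.
\end{definition}

Statements have polynomial length, so tables have exponential size. By expanding
formulas into types, we can use $T_d$ to decide in exponential time whether an
intersection of at most $D-d+1$ sets $Q(\eta,\eta')$ is empty, for any
$(j,d)$-formulas of polynomial length. We can also use it to decide
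satisfiability and compatibility of the blocks that Lemma~\ref{normal} produces
for depth $d+1$. Indeed, $[\gamma_k]\neq\emptyset$ iff
$Q(\gamma_k,\gamma_k)\neq\emptyset$. Under $\models^c$,
$\ov{[\beta]}\subseteq[\alpha]$ iff $Q(\neg\alpha,\beta)=\emptyset$. The
remaining conditions of Lemma~\ref{blocks} are statements of kind (II) or their
negations. In particular, satisfiability of $\phi$ can be decided in exponential
time from $T_{D-1}$.

\begin{lemma}\label{verify}
There is a nondeterministic exponential-time procedure that, given
$T_0,\dots,T_{d-1}$ and a statement of level $d$, has an accepting run iff the
statement is true. It is deterministic on statements of kind (I) and on
statements of level $0$.
\end{lemma}
\begin{proof}
Statements of level 0 concern clopen sets defined by propositional formulas, and
are decided by truth tables. So consider level $d+1$.

\emph{Kind (I).} By (\ref{Qproduct}), the intersection is nonempty iff the
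propositional parts of the types agree and, for each $j\ne i$, an intersection
of $r$ sets $Q_H(v,v')$ is nonempty. Check that all the pairs are compatible.
Lemma~\ref{Q} then writes these sets as boxes $\langle A_q,\G_q,B_q\rangle$ with
each $A_q$ closed. The boxes have a common member iff $A=\bigcap_qA_q$ is one.
This means that $B_q\subseteq A_{q'}$ for all $q,q'$, and that $A$ meets every
member of every $\G_q$. The first condition consists of negations of statements
of kind (II) of level $d$. The second concerns intersections of
$r+1\le D-d+1$ sets $Q(\eta,\eta')$. Both are decided from $T_d$.

\emph{Kind (II).} We verify a more general sort of assertion. A \emph{claim of
level $e$} has the form $[t]\not\subseteq\bigcup\mathcal Z$. Here $t$ is an
$(i,e)$-type, and $\mathcal Z$ is a list, without repetitions, of expressions
$Q(a,b)$ and, in the case of $\models^s$, expressions $[a]$, for $(i,e)$-types
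$a,b$. The list has at most $2^{2m+1}$ entries. A statement of kind (II) is a
disjunction of claims, one for each type that propositionally implies $\theta$.
Claims of level 0 are decided by truth tables.

Consider a claim of level $e+1$, with $t=\sigma\land\bigwedge_{j\neq i}v_j$. By
(\ref{product}) and (\ref{Qproduct}), $[t]$ and the members of $\mathcal Z$ are
products. The first factor of each member is either equal to that of $[t]$ or
disjoint from it; discard the members for which it is disjoint. For each
remaining member, guess a coordinate $j$ at which the witness avoids it. It
remains to verify, for each $j\neq i$, an assertion
$H(v_j)\not\subseteq\bigcup\Y$, where $\Y$ consists of sets $Q_H(v',v'')$ and,
in the case of $\models^s$, sets $H(v')$.

Using $T_e$, check that $v_j$ is satisfiable, and discard from $\Y$ the sets
that come from incompatible pairs or unsatisfiable blocks. The others are boxes,
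by Lemmas~\ref{Q} and~\ref{blocks}(b). Guess the partition and the sets $G_Y$ of
Lemma~\ref{avoid}, and check its four conditions as follows.

Condition (1) is read from $T_e$. So is (2): each $G_Y$ is either a set
$Q(\eta,\eta')$, which we intersect with $Q(\beta,\beta)$, or a set $[\gamma']$,
which misses $\ov{[\beta]}$ iff $Q(\gamma',\beta)=\emptyset$. In (4), the last
term is redundant if $A_Y$ is a set $Q(\eta,\eta')$, since $A_Y$ is then closed.
Otherwise $A_Y=[\alpha']$, and the last term is $Q(\alpha',\beta)$. Thus, after
expanding formulas into types, each instance of (3) and (4) is a disjunction of
claims of level $e$. Guess one disjunct and verify it recursively.

Each claim needs exponential work and makes at most $n(2^{2m+1}+m)$ recursive
calls. The recursion has depth at most $m$, so the total time is exponential.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
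The procedure of Lemma~\ref{verify} needs to know which lower statements are
false as well as which are true. As in \cite{Hem}, it is enough to know how many
are true.

Consider the following $\NEXP$ oracle. On input $(\phi,k_0,\dots,k_d)$, with the
numbers in binary, it guesses for each $e\le d$ a set $T'_e$ of exactly $k_e$
statements of level $e$. It accepts if the procedure, run within its time bound
and with $T'_0,\dots,T'_{e-1}$ as tables, accepts every member of $T'_e$, for
every $e\le d$. Suppose that $k_e=|T_e|$ for all $e<d$. By induction on $e$,
every accepting run has $T'_e\subseteq T_e$, and hence $T'_e=T_e$, for all
$e<d$. So the query is accepted iff $k_d\le|T_d|$.

The numbers $|T_d|$ have polynomial length. We can therefore find
$|T_0|,\dots,|T_{D-1}|$ in turn by binary search, with polynomially many
queries. One last $\NEXP$ query guesses and verifies all the tables, and decides
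from $T_{D-1}$ whether $\phi$ is satisfiable.

Finally, suppose that $D\le 2$ and the semantics is $\models^c$. Guess a
disjunct of the normal form of $\phi$. The conditions for its blocks to be
satisfiable use statements of level at most 1, and use those of kind (II) only
positively. Since $T_0$ is computable in exponential time, Lemma~\ref{verify}
puts the problem in $\NEXP$.
\end{proof}

\subsection{The Lower Bound}

Let $\theta(h,t_1,t_2,t_3)$ be a Boolean formula, where the list $h$ of
variables includes three disjoint lists $b_1,b_2,b_3$ of a common length $e$. A
\emph{solution} of $\theta$ is a function $f:\{0,1\}^e\to\{0,1\}$ such that
$\theta(h,f(b_1),f(b_2),f(b_3))$ is true for every value of $h$. Babai, Fortnow
and Lund \cite{BFL} showed that deciding whether a solution exists (``oracle
3-satisfiability'') is $\NEXP$-complete. We need a version with a list $y$ of
Boolean parameters. Write $\theta(y)$ for the instance obtained by fixing their
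values.

\begin{lemma}\label{pne}
Let $\mathcal L\in\PNE$. From an input $x$ one can compute in polynomial time
formulas $\theta$ and $\theta'$, with common parameters $y$, such that
$x\in\mathcal L$ iff, for some value of $y$, $\theta(y)$ has a solution and
$\theta'(y)$ has none.
\end{lemma}
\begin{proof}
Let $y$ list the oracle answers in a run on $x$. Then $x\in\mathcal L$ iff for
some $y$ the first of the following conditions holds and the second fails:
\begin{itemize}
\item the run accepts, and every query answered ``yes'' belongs to the oracle;
\item some query answered ``no'' belongs to the oracle.
\end{itemize}
Both are $\NEXP$ properties of $(x,y)$. Reduce each to oracle 3-satisfiability,
padding with unused variables so that the lengths of the lists depend only on
$x$. For fixed $x$, the truth value of the resulting formula is computed from
$y,h,t_1,t_2,t_3$ by a circuit constructible in polynomial time. Add to $h$ a
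variable for each gate, and take the formula saying that if all the gate values
are correct then the output is true.
\end{proof}

We let agent 2's ordinary beliefs hold the function $f$. The value of $h$ will
be held in formulas $C_2\rho$, which can turn from false to true in a limit.
Choose polynomially many pairwise exclusive, satisfiable propositional formulas
$\rho_*,\rho_0,\rho_1,\rho_2,\dots$, and primitive propositions $p_1,\dots,p_e$
not occurring in them. For $1\le k\le|h|$ put $\mathbf h_k=C_2\rho_k$, and let
$\mathbf b_1,\mathbf b_2,\mathbf b_3$ be the corresponding sublists of
$\mathbf h$. For a list $b=(b^1,\dots,b^e)$ of formulas or truth values, define
\begin{align*}
F(b)&=P_2\Big(\rho_0\land\bigwedge_{l\le e}(p_l\dimp b^l)\Big),\\
\All_\theta&=\bigwedge_k\mathbf h_k,\\
\Err_\theta(y)&=\neg\theta\big(y,\mathbf h,F(\mathbf b_1),F(\mathbf b_2),F(\mathbf b_3)\big).
\end{align*}
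For $b\in\{0,1\}^e$ the formula $F(b)$ is basic. So each $x\in X_1$ determines a
function $f_x$, with $f_x(b)=1$ iff $F(b)\in x$, and $f_x$ is locally constant
in $x$. By {\bf A4}, in a situation with 1-set $x$ where $\mathbf h$ has value
$h$, the formula $\Err_\theta(y)$ says that $\theta(y)$ is false for $f_x$
at~$h$.

\begin{lemma}\label{gadget}
Let $\rho$ be $\rho_0$ or $\rho_*$, and fix a value of $y$. Then, in $X_1$,
\[
[\rho\land\All_\theta]\subseteq[\rho\land\Err_\theta(y)]^*
\quad\text{iff}\quad\theta(y)\text{ has no solution.}
\]
\end{lemma}
\begin{proof}
Suppose that $f$ is a solution. Take a situation satisfying $\rho$ in which
$\Obj_2$ is the clopen set
\[
\bigcup_{1\le k\le|h|}[\rho_k]\ \cup\bigcup_{f(b)=1}\Big[\rho_0\land\bigwedge_l(p_l\dimp b^l)\Big].
\]
Its 1-set $x$ lies in $[\rho\land\All_\theta]$, and $f_x=f$. The open set
$\{x':f_{x'}=f\}$ misses $[\Err_\theta(y)]$. So $x$ is not even in the closure
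of $[\rho\land\Err_\theta(y)]$.

Suppose that there is no solution, and let $x\in[\rho\land\All_\theta]$. Choose
$h$ at which $\theta(y)$ is false for $f_x$. The formula $\mathbf h=h$ is
equivalent to the block
\[
v=L_2\true\land C_2\Big(\bigvee_{h_k=1}\rho_k\Big)\land\bigwedge_{h_k=0}\neg C_2\rho_k ,
\]
which is satisfiable by Lemma~\ref{blocks}. The coordinate of $x$ in $\Hy_2$
contains every $[\rho_k]$, $1\le k\le|h|$. By Lemma~\ref{blocks}(b) and (c), it
lies in $H(v)$ under $\models^s$, and in $\ov{H(v)}$ under $\models^c$. Thus
$x\in[v]^*$. Let $\xi$ be the conjunction of $\rho$ and the literals $\pm F(b)$
that belong to $x$. It is basic and defines a clopen neighborhood of $x$, so
$x\in[v\land\xi]^*$. And $v\land\xi$ implies $\rho\land\Err_\theta(y)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Take $\theta$ and $\theta'$ from Lemma~\ref{pne}. We store the parameters in
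agent 1's beliefs, putting $\mathbf y_k=P_1\rho_k$ for $1\le k\le|y|$. Define
\[
\Sol_\theta=C_1\big(\rho_0\land\Err_\theta(\mathbf y)\big)\land\neg C_1(\rho_0\land\All_\theta).
\]
Fix a value $y$, and let $\alpha_y=\bigwedge_{y_k=0}\neg\rho_k$. By {\bf A4},
the formula $\Sol_\theta\land(\mathbf y=y)$ is equivalent to the 1-block with
\[
\alpha=\alpha_y,\qquad\gamma_k=\alpha\land\rho_k\ \ (y_k=1),\qquad
\beta=\rho_0\land\Err_\theta(y),\qquad\delta=\rho_0\land\All_\theta .
\]
Each $[\gamma_k]$ is nonempty, and
$[\beta]^*\subseteq[\rho_0]\subseteq[\alpha]$. By Lemmas~\ref{blocks}
and~\ref{gadget},
\begin{equation}\label{sol}
\Sol_\theta\land(\mathbf y=y)\text{ is satisfiable}\quad\text{iff}\quad\theta(y)\text{ has a solution.}
\end{equation}
This argument applies to any formula $\theta$. Taking one with no parameters
gives $\NEXP$-hardness at depth 2.

For $\models^s$, consider the formula of depth 2
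\[
\Sol_\theta\land L_1\big(\rho_*\imp\Err_{\theta'}(\mathbf y)\big)\land C_1(\rho_*\land\All_{\theta'}).
\]
Its conjunction with $\mathbf y=y$ is equivalent to the block above, modified by
adding the conjunct $\rho_*\imp\Err_{\theta'}(y)$ to $\alpha$ and the disjunct
$\rho_*\land\All_{\theta'}$ to $\beta$. Since the $\rho$'s are exclusive, the
$[\gamma_k]$ remain nonempty, and $[\delta]\not\subseteq[\beta]$ still holds iff
$\theta(y)$ has a solution. The condition $[\beta]\subseteq[\alpha]$ now says
that $[\rho_*\land\All_{\theta'}]\subseteq[\rho_*\land\Err_{\theta'}(y)]$. By
Lemma~\ref{gadget}, this holds iff $\theta'(y)$ has no solution. So the formula
is satisfiable iff $x\in\mathcal L$.

For $\models^c$, we express the negative condition one level higher. Put
$\mathbf z_k=P_2\rho_k$ for $1\le k\le|y|$, let
$\Theta_\theta=\rho_0\land\Sol_\theta\land\bigwedge_k(\mathbf y_k\dimp\mathbf z_k)$,
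and consider the formula of depth 3
\[
P_2\Theta_\theta\land L_2\neg\Theta_{\theta'}\land C_2\Theta_{\theta'} .
\]
In conjunction with $\mathbf z=y$, we may by {\bf A4} replace $\Theta_\theta$ by
the 2-objective formula
$\Theta_\theta(y)=\rho_0\land\Sol_\theta\land(\mathbf y=y)$, and likewise for
$\theta'$. The last two conjuncts become $\neg\Sat_2(\Theta_{\theta'}(y))$,
which is true everywhere if $\Theta_{\theta'}(y)$ is unsatisfiable, and false
everywhere otherwise. By Lemma~\ref{blocks},
$P_2\Theta_\theta(y)\land(\mathbf z=y)$ is satisfiable iff $\Theta_\theta(y)$
is. By (\ref{sol}), the whole formula is satisfiable iff $x\in\mathcal L$.

All these formulas have polynomial size and mention only agents 1 and 2. They
are tame, since the only formulas $L_i\chi$ that occur outermost in the argument
of an $N_i$ come from the basic formulas $\mathbf y_k$ and $\mathbf z_k$.
\end{proof}

\section{Conclusion}\label{conclusion}

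The canonical semantics and the corrected $i$-set semantics fail in different
ways to match one's intuitions about only knowing, but the failures have a
common source: ordinary beliefs determine a set of states only up to its
closure. In the canonical model this confines what can be only known, among
$i$-objective formulas, to the positive ones, and one rule of inference accounts
for it. In both semantics it raises the complexity to exactly $\PNE$. This adds
a computational argument to the semantic ones that led Halpern and Lakemeyer to
prefer their third approach.

Three questions remain. We have not given an axiomatization of $\models^s$ with
syntactic side conditions. We have assumed that $\Phi$ is infinite; for finite
$\Phi$ there are isolated states, and Lemma~\ref{basic}(c) fails. Finally, we do
not know whether the uncorrected clause (\ref{printed}) gives a decidable logic
on formulas that are not tame. There $N_i$ also varies agent $i$'s nonbasic
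beliefs, and Lemma~\ref{normal} no longer applies.

\end{document}
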